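# Joint identifiability of a monotone single index model for multistate current status data from a single inspection time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-sectional studies of a progressive disease record the state of each unit only once. For such data, Das, Chae, Pati and Bandyopadhyay (2025) proposed an accelerated failure time model with a monotone single index, Gaussian spatial random effects and Dirichlet relative increments. They proved that the fixed effects are identifiable when the error distribution and the random effects covariance are known. We remove both assumptions. With four or more states, the link, index vector, error distribution, spatial covariance and Dirichlet parameters are jointly identifiable from the observed data, up to an intercept, under support conditions on the covariates. This holds even if every unit is inspected at the same fixed time, and the error distribution needs no density, moments or tail conditions. At a fixed time, the only exceptions are the two-state model and the three-state model with last Dirichlet parameter equal to one. Two inspection times suffice in both. The proofs rest on a rigidity property of Gaussian convolutions, obtained by factorizing entire functions.

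**Keywords:** Accelerated failure time model; clustered data; entire function; Gaussian convolution; identifiability; transition probability.

## 1 Introduction

In multistate current status data, each unit starts in a known state and is seen at one later time. No transition time is observed, so it is unclear how much of a flexible model for the disease process the data can determine.

The usual answers rely on variation in the inspection time. The log inspection time is a regressor with known coefficient in a threshold crossing model. When it varies continuously over a wide range, it traces out the error distribution (Matzkin, 1992; Lewbel, 2000); see Groeneboom and Hendrickx (2018) for estimation with a linear predictor. When it is discrete, identification can fail. Magnac and Maurin (2008) obtain identified sets in binary models, and Ridder (1990) shows that generalized accelerated failure time (AFT) models with an unrestricted regression function are not identified from grouped durations. Cunha, Heckman and Navarro (2007) identify ordered models with random thresholds under support conditions on regressors that shift the thresholds.

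This work is motivated by the model that Das et al. (2025) developed for the GAAD study of periodontal disease. Their two identifiability results are the closest earlier work, and they leave three questions open:

- (a) Their Proposition 2 identifies the link and index vector for a *fixed* error distribution and spatial covariance. Can both be unknown, as they are when the model is fitted?
- (b) Their Proposition 1 recovers the variance components from the covariance matrix of the *latent* log event times. Do the observed states determine them?
- (c) Are the Dirichlet parameters, on which the transition probabilities depend, identifiable?

We answer all three. *First*, we prove joint identifiability of all parameters, with an arbitrary error distribution. *Second*, with at least four states, as in the GAAD study, the inspection time need not vary at all. *Third*, we determine exactly when one fixed inspection time is insufficient, and show that two times then suffice. *Finally*, we give a necessary and sufficient condition for recovering the index vector, which allows discrete covariates.

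Section 2 states the model and results, Section 3 applies them to the GAAD design, and Section 4 concludes. The proofs are in the Supplement.

## 2 Statistical methodology

### 2.1 Model and likelihood

We use the model of Das et al. (2025). Subjects are independent and identically distributed, so we drop the subject index. A subject has an even number $m$ of teeth, and teeth $j$ and $j'=m-j+1$ form an *opposing pair*. Each tooth moves through the states $0\to1\to\cdots\to K$. Tooth $j$ has covariates $x_j\in\mathbb R^p$ with $\|x_j\|\le1$ and an inspection time $C_j>0$. Its time to absorption satisfies

$$\log T_j=\mu(x_j)+b_j+\epsilon_j,\qquad \mu(x)=g(x^\top\beta).\tag{2.1}$$

Here $b_j=b_{j'}$, $(b_1,\dots,b_{m/2})\sim\mathcal N(0,\Sigma_b)$ and $\epsilon_j\sim F$. The relative increments are $R_j\sim\operatorname{Dir}(\alpha_1,\dots,\alpha_K)$. State $k$ is entered at time $T_jV_{jk}$, where $V_{jk}=R_j^{(1)}+\dots+R_j^{(k)}$. The vector $b$, the individual $\epsilon_j$ and $R_j$, and the design $(x_j,C_j)_{j\le m}$ are mutually independent. We observe the design and the states

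$$S_j=\#\{k\in\{1,\dots,K\}:T_jV_{jk}\le C_j\}.$$

Put $W_{jk}=-\log V_{jk}$, so that $W_{jK}=0$. Then

$$\Pr(S_j\ge k\mid x_j=x,C_j=c)=H_{jk}\{\log c-\mu(x)\},\qquad H_{jk}(t)=\Pr(b_j+\epsilon_j-W_{jk}\le t).\tag{2.2}$$

The parameter is $\theta=(g,\beta,F,\Sigma_b,\alpha)$. The link $g$ is continuous and non-decreasing on $[-1,1]$, $\|\beta\|=1$, $\Sigma_b$ is positive definite, and $\alpha\in(0,\infty)^K$. The distribution $F$ is **arbitrary**. When $K=1$, $\alpha$ plays no role and is omitted. For a given design distribution, $\theta$ and $\tilde\theta$ are *equivalent* if they give the same distribution of the observed data.

### 2.2 Identifiability of parameters

Let $\mathcal D_j$ be the support of $(x_j,C_j)$ in $\mathbb R^p\times(0,\infty)$, and let $\mathcal X$ be the union of the supports of the $x_j$. Define

$$\mathcal Z_j=\{\log c-\mu(x):(x,c)\in\mathcal D_j\}.$$

The following conditions concern only the design and the true parameter.

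**(A1)** Each opposing pair contains a tooth $j$ for which $\mathcal Z_j$ has a finite accumulation point.

**(A2)** Each opposing pair contains a tooth $j$ with one of two properties. Either, for some $c_1\ne c_2$, $\mu$ takes infinitely many values on $\{x:(x,c_1),(x,c_2)\in\mathcal D_j\}$; or, for some $x$, the set $\{c:(x,c)\in\mathcal D_j\}$ has an accumulation point in $(0,\infty)$.

**(A3)** The closed convex cone generated by $\{x-x':x,x'\in\mathcal X,\ \mu(x)>\mu(x')\}$ is the half-space $\{v:v^\top\beta\ge0\}$.

Condition (A1) holds at a single fixed inspection time whenever $\mu$ takes infinitely many values on the support of each $x_j$. Condition (A2) implies (A1) and can be met with two inspection times. Condition (A3) expresses the rank argument of Han (1987), and serves only to separate $g$ from $\beta$.

**Theorem 1.** *Suppose that one of the following holds:*

1. *$K\ge3$ and (A1);*
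2. *$K=2$, $\alpha_2\neq1$ and (A1);*
3. *$K\ge1$ and (A2).*

*If $\tilde\theta$ is equivalent to $\theta$, then for some $\nu\in\mathbb R$,*

$$\tilde\Sigma_b=\Sigma_b,\qquad\tilde\alpha=\alpha,\qquad\tilde F=F(\cdot-\nu),\qquad\tilde\mu=\mu-\nu\ \text{ on }\mathcal X.\tag{2.3}$$

*If (A3) also holds, then $\tilde\beta=\beta$ and $\tilde g=g-\nu$ on $\{x^\top\beta:x\in\mathcal X\}$.*

The constant $\nu$ is the intercept, which can always be moved between $g$ and $F$. Requiring $\mu(x_0)=0$ at one point $x_0\in\mathcal X$ removes it. Under (A3), the constraint $g(-1)=0$ of Das et al. (2025) removes it only when the index attains $-1$ on $\mathcal X$. We call $\theta$ *identifiable* if all the conclusions of Theorem 1 hold for every equivalent $\tilde\theta$.

To see the difficulty, put $\varphi=\tilde H_{jK}^{-1}\circ H_{jK}$. By (2.2), equivalence gives $\log c-\tilde\mu(x)=\varphi\{\log c-\mu(x)\}$. If $F$ and $\Sigma_b$ are known, then $\varphi$ is the identity. Otherwise $\varphi$ is an unknown increasing function, which the link can absorb when $c$ is fixed. The next result rules out nonlinear $\varphi$. A *Gaussian convolution* is a random variable $\epsilon+\sigma Z$, where $\sigma>0$ and $Z$ is standard normal and independent of $\epsilon$.

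**Proposition 1.** *Let $X,\tilde X$ be Gaussian convolutions with distribution functions $H,\tilde H$, and let $\varphi=\tilde H^{-1}\circ H$. Let $\mathcal Z\subset\mathbb R$ have a finite accumulation point.*

*(i) Let $W,\tilde W$ be positive random variables with densities and finite means, independent of $X,\tilde X$ respectively. If $\Pr(X-W\le t)=\Pr\{\tilde X-\tilde W\le\varphi(t)\}$ for all $t\in\mathcal Z$, then $\varphi$ is affine.*

*(ii) If $\varphi(t+\Delta)=\varphi(t)+\Delta$ for some $\Delta\ne0$ and all $t\in\mathcal Z$, then $\varphi$ is a translation.*

Real analyticity of $H$ and $\tilde H$ would not suffice. For example, take $\varphi(t)=t+\eta\sin(2\pi t/\Delta)$ with small $\eta>0$. Then $H\circ\varphi^{-1}$ is a real-analytic distribution function, and the identity in (ii) holds. The proof uses the growth of Gaussian convolutions in the complex plane.

The exceptions in Theorem 1 do occur, and its conditions cannot be dropped.

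**Proposition 2.** *(i) Suppose all teeth are inspected at one fixed time $c$, and either $K=1$, or $K=2$ and $\alpha_2=1$. For $s>0$, let $\theta_s$ have link $sg$, index vector $\beta$, errors $s\epsilon_j+(1-s)\log c$, covariance $s^2\Sigma_b$ and, if $K=2$, Dirichlet parameters $(\alpha_1/s,1)$. Every $\theta_s$ is equivalent to $\theta$. If $K=2$ and (A1) holds, every equivalent parameter is related to some $\theta_s$ by (2.3).*

*(ii) If every $\mathcal Z_j$ is finite, then two different finite Gaussian mixtures $F$ give the same observed distribution, with $(g,\beta,\Sigma_b,\alpha)$ held fixed.*

*(iii) If (A3) fails, some equivalent parameter has $\tilde\beta\ne\beta$.*

These results give a complete classification under a covariate condition of the kind in Lin and Kulasekera (2007), whose theorem Das et al. (2025) invoke.

**Corollary 1.** *Suppose the teeth of a subject share an inspection time $C$ that is independent of the covariates. Suppose also that the support of each $x_j$ contains an open ball on which $\mu$ is not constant. Then $\theta$ is identifiable if and only if at least one of the following holds: $K\ge3$; $K=2$ and $\alpha_2\ne1$; $C$ is not almost surely constant.*

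### 2.3 State occupation and transition probabilities

The constant $\nu$ in (2.3) cancels in (2.1). Hence the following consequence needs neither a normalization nor (A3).

**Corollary 2.** *In each of the three cases of Theorem 1, the observed distribution determines the joint law of all transition times $(T_jV_{jk})_{j,k}$ for covariates in $\mathcal X$. In particular, it determines the state occupation and transition probabilities at all times.*

## 3 Application: the GAAD design

The GAAD study has $K=3$ and $m=28$. Each inspection time is the subject's age minus a fixed eruption age, so the 28 times are functions of one variable. The covariates are body mass index (BMI) and four binary variables.

Condition (A1) holds if, for each pair, there is an age and a binary profile at which BMI ranges over an interval where $\mu$ is not constant. It also holds if age ranges over an interval at some covariate value. In the first case, Theorem 1 and Corollary 2 apply when age is recorded in whole years, and even when all subjects have the same age.

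For the index vector, list BMI first and ignore the common rescaling of the covariates. Suppose $g$ is strictly increasing and $\mathcal X\supset I\times\{0,1\}^4$ for an interval $I$. Then (A3) follows from

$$|\beta_l|<|\beta_1|\operatorname{length}(I),\qquad l=2,\dots,5,$$

an overlap condition of the type used by Horowitz and Härdle (1996). Indeed, write $e_l$ for the coordinate vectors. The vectors $\pm\{e_l-(\beta_l/\beta_1)e_1\}$ span $\beta^\perp$, and each is a limit of differences $x-x'$ with positive index. The cone also contains $\operatorname{sign}(\beta_1)e_1$.

If instead $\beta_1=0$, the index takes finitely many values. The differences in (A3) are then bounded and have index bounded away from zero, so (A3) fails and $\beta$ is not identifiable. This case deserves attention, since Das et al. (2025) found no significant effect of BMI.

## 4 Conclusions

The error distribution and spatial covariance need not be known for the model of Das et al. (2025) to be identifiable. The Gaussian random effect and one intermediate state determine the latent log time scale up to an affine map. The Dirichlet increments or a second inspection time fix its slope. The opposing teeth then separate the random effect from the error.

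These are statements about the population distribution. They use analytic continuation and exact normality of the random effects, and they give no rates of estimation. Rates under designs with few inspection times remain to be studied.

# Supplementary Materials

Section A proves Proposition 1. Section B proves Theorem 1, Proposition 2 and Corollary 1.

## A Rigidity of Gaussian convolutions

### A.1 Preliminaries

Throughout, $z=t+iy$, and a *strip* is a set $\{|y|\le Y\}$. We use four classical results.

- **(F1)** (Pólya, 1926.) Let $\kappa$ be non-constant and entire, and let $\psi$ be entire and not a polynomial. If $\kappa\circ\psi$ has finite order, then $\kappa$ has order zero.
- **(F2)** (Wiman; Boas, 1954, Chapter 3.) A non-constant entire $\kappa$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|\zeta|=r}|\kappa(\zeta)|=\infty$. Hence every connected set on which $\kappa$ is bounded is bounded.
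- **(F3)** (Phragmén–Lindelöf; Boas, 1954, Chapter 1.) If an entire function of order at most $2$ has modulus at most $M$ on the edges of a sector of angle less than $\pi/2$, then it has modulus at most $M$ inside.
- **(F4)** (Landau; Widder, 1941, Chapter II.) If the Laplace transform of a non-negative function has a finite abscissa of convergence, then it is singular at that real point.

Let $X=\epsilon+\sigma Z$. Its density $h$ is positive and extends to an entire function. Taking moduli in the Gaussian kernel gives $|h(z)|\le h(t)e^{y^2/2\sigma^2}$. Its survival function extends to the entire function $G(z)=\int_0^\infty h(z+w)\,dw$, with $G'=-h$ and $1-G(z)=\int_0^\infty h(z-w)\,dw$. Thus

$$|G(z)|\le G(t)e^{y^2/2\sigma^2},\qquad|1-G(z)|\le\{1-G(t)\}e^{y^2/2\sigma^2}.\tag{A.1}$$

In particular, $G$ has order at most $2$. On every strip it is bounded, tends to $0$ as $t\to\infty$, and tends to $1$ as $t\to-\infty$.

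The likelihood ratio of two normal laws with equal variances has all moments. Shifting the mean of $Z$ and applying Hölder's inequality therefore gives, for all $w>0$ and $q>1$,

$$G(t)\le C_{w,q}\,G(t+w)^{1/q},\qquad t\in\mathbb R.\tag{A.2}$$

### A.2 A common parametrization

The following lemma is close in spirit to the construction of common right factors by Eremenko and Rubel (1996).

**Lemma A.1.** *Let $A,\tilde A:\mathbb C\to\mathbb C^2$ be entire, with the first coordinate $A_1$ non-constant. Suppose $A=\tilde A\circ\varphi$ on $\mathbb R$ for a real-analytic $\varphi:\mathbb R\to\mathbb R$. Then there are entire maps $\kappa:\mathbb C\to\mathbb C^2$ and $\psi,\tilde\psi:\mathbb C\to\mathbb C$ such that*

$$A=\kappa\circ\psi,\qquad\tilde A=\kappa\circ\tilde\psi,\qquad\psi=\tilde\psi\circ\varphi\ \text{ on }\mathbb R.$$

*Proof.* Consider germs at $0$ of injective holomorphic maps $\gamma$ into $\mathbb C^2$ with non-constant first coordinate. Identify germs that differ by a conformal change of parameter. By the classical construction of analytic configurations (Weyl, 1964, Chapter I), the classes $[\gamma]$ form a Hausdorff complex manifold $\mathcal E$ of dimension one. Its local parametrizations are $s\mapsto[\gamma(s+\cdot)]$, and the map $e([\gamma])=\gamma(0)$ is holomorphic.

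We first lift $A$ to $\mathcal E$. Near any $z_0$, choose a coordinate $s$ with $A_1=A_1(z_0)+s^n$. Let $d$ be the greatest common divisor of $n$ and the exponents occurring in the series of $A_2-A_2(z_0)$. Then $A=\gamma(s^d)$, and $\gamma$ is injective near $0$ because its exponents have no common divisor.

The local map $z\mapsto[\gamma(s(z)^d+\cdot)]$ is holomorphic and equals $[A(z+\cdot)]$ wherever $A_1'(z)\ne0$. Such points are dense, so the local maps glue to a holomorphic $A^*:\mathbb C\to\mathcal E$ with $e\circ A^*=A$. Define $\tilde A^*$ likewise.

At a real $t$ with $A_1'(t)\neq0$, the map $\varphi$ is locally conformal, so $A^*(t)=\tilde A^*(\varphi(t))$. By continuity this holds on all of $\mathbb R$. Both lifts therefore map into one component $\mathcal E_0$.

The surface $\mathcal E_0$ is not compact, since $e$ is non-constant on it. Its universal cover is not the disc, since $A^*$ would then lift to a bounded non-constant entire function. By uniformization there is a holomorphic covering $\pi:\mathbb C\to\mathcal E_0$. Lift $A^*,\tilde A^*$ to entire functions $\psi,\tilde\psi$ with $\psi(0)=\tilde\psi(\varphi(0))$. Uniqueness of path lifting gives $\psi=\tilde\psi\circ\varphi$ on $\mathbb R$. Take $\kappa=e\circ\pi$. ∎

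### A.3 Common right factors

**Lemma A.2.** *Let $G$ be the survival function of a Gaussian convolution. Let $W>0$ have a density and a finite mean, and put $G_1(z)=E\,G(z+W)$. If $G=\kappa_0\circ\psi$ and $G_1=\kappa_1\circ\psi$ with $\kappa_0,\kappa_1,\psi$ entire, then $\psi$ is affine.*

*Proof.* The function $G_1$ is the survival function of the Gaussian convolution $X-W$, so it also satisfies (A.1).

**Step 1: polynomials.** Suppose $\psi$ is a polynomial of degree $d\ge2$. Near infinity, $\psi$ is the $d$th power of a conformal coordinate. Hence, for each $d$th root of unity $\omega$, there is a map $\chi_\omega(z)=\omega z+O(1)$, defined for large $|z|$, with $\psi\circ\chi_\omega=\psi$. Then $G\circ\chi_\omega=G$.

If $d$ is even, taking $\omega=-1$ gives $G(t)=G(-t+O(1))$. As $t\to\infty$, the two sides tend to $0$ and $1$, a contradiction. If $d$ is odd, then $G(\omega^{-1}t)=G(t+O(1))$ is bounded as $t\to\pm\infty$. The $d$ lines $\omega^{-1}\mathbb R$ cut the plane into sectors of angle $\pi/d\le\pi/3$. By (F3), $G$ is bounded and hence constant, again a contradiction.

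From now on, suppose that $\psi$ is not a polynomial.

**Step 2: the right tail.** By (F1), $\kappa_0$ has order zero. By (A.1) and (F2), $\psi$ is bounded on every strip. Its cluster set as $t\to\infty$ in a strip is non-empty and connected, and consists of zeros of $\kappa_0$. It is therefore a single point, the same for all strips. Translating the argument of $\kappa_0$ and $\kappa_1$, we may assume that

$$\psi(z)\to0\quad\text{as }t\to\infty,\text{ uniformly on each strip.}$$

Both $\kappa_0$ and $\kappa_1$ vanish at $0$, say to orders $n$ and $n_1$. Choose $w$ with $\Pr(W\le w)>0$. Then $G_1(t)\ge\Pr(W\le w)G(t+w)$. By (A.2), for every $q>1$ there is $c_q>0$ with $c_qG^q\le G_1\le G$ on $\mathbb R$. Thus $n\le n_1\le qn$ for every $q>1$, and $n_1=n$. Consequently,

$$\rho=\lim_{\zeta\to0}\frac{\kappa_1(\zeta)}{\kappa_0(\zeta)}=\lim_{t\to\infty}\frac{G_1(t)}{G(t)}\in(0,1].$$

**Step 3: the case $\rho<1$.** We show that $G$ has an imaginary period. The tail expansion and the uniqueness argument follow the method of Diekmann and Kaper (1978) and Carr and Chmaj (2004) for travelling waves.

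For large $t$, $G-G_1\ge\frac12(1-\rho)G$. Also $\int_t^\infty(G-G_1)\le E(W)G(t)$. Hence $\int_t^\infty G\le CG(t)$ for large $t$, and so $G$ decays exponentially. The transform

$$\widehat G(s)=\int_{\mathbb R}e^{st}G(t)\,dt$$

therefore converges on a maximal region $0<\Re s<\lambda$, with $\lambda>0$. There $\widehat G_1=L\widehat G$, where $L(s)=Ee^{-sW}$. Since $\inf_{\mathbb R}G_1/G>0$ and $L(s)\to0$ as $s\to\infty$, we have $\lambda<\infty$. By monotonicity, $G(t)=O(e^{-st})$ for every $s\in(0,\lambda)$.

Put $J=G_1-\rho G$. On each strip, $J$ is bounded, and as $t\to\infty$,

$$J(z)=O(|\psi(z)|^{n+1})=O\{G(t)^{1+1/n}\}.$$

Thus $\widehat J$ is holomorphic for $0<\Re s<\lambda(1+1/n)$. Moving its line of integration to $y=\pm Y$ gives $\widehat J(s)=O(e^{-Y|\Im s|})$ for every $Y$, locally uniformly in $\Re s$.

The identity $\widehat G=\widehat J/(L-\rho)$ continues $\widehat G$ meromorphically. By (F4), $\lambda$ is a pole, so $L(\lambda)=\rho$. The pole is simple because $L'(\lambda)<0$. Since $W$ has a density, $|L(s)|<\rho$ whenever $\Re s\ge\lambda$ and $s\ne\lambda$. By the Riemann–Lebesgue lemma, $L(s)\to0$ as $|\Im s|\to\infty$, locally uniformly in $\Re s>0$. We can therefore choose $0<\lambda_-<\lambda<\lambda_+<\lambda(1+1/n)$ so that $\lambda$ is the only zero of $L-\rho$ with $\lambda_-\le\Re s\le\lambda_+$.

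The inversion formula

$$G(z)=\frac1{2\pi i}\int_{\Re s=\lambda_-}e^{-sz}\widehat G(s)\,ds$$

holds for real $z$, and hence for all $z$, since both sides are entire. Moving the contour to $\Re s=\lambda_+$ yields

$$G(z)=C_0e^{-\lambda z}+O(e^{-\lambda_+t}),\qquad C_0\ne0,\tag{A.3}$$

uniformly on each strip. It follows that $\{\psi(z)e^{\lambda z/n}\}^n$ has a non-zero limit as $t\to\infty$ in a strip. By connectedness, so does $\psi(z)e^{\lambda z/n}$. With $\tau=2\pi n/\lambda$, we obtain $\psi(t+i\tau)/\psi(t)\to1$.

Let $f(t)=G(t+i\tau)-G(t)$. By (A.3), $f(t)=O(e^{-\lambda_+t})$. Uniformly on the segment from $\psi(t)$ to $\psi(t+i\tau)$,

$$\kappa_0'=\{1+o(1)\}\kappa_0'(\psi(t)),\qquad\kappa_1'=\{\rho+o(1)\}\kappa_0'(\psi(t)).$$

Integrating along this segment gives

$$Ef(t+W)=G_1(t+i\tau)-G_1(t)=\{\rho+o(1)\}f(t).$$

Choose $\rho'\in(L(\lambda_+),\rho)$. For large $t_0$, the finite number $M=\sup_{t\ge t_0}e^{\lambda_+t}|f(t)|$ satisfies $\rho'M\le L(\lambda_+)M$. Hence $M=0$, and $G$ has period $i\tau$. Being bounded on strips, $G$ is then constant, a contradiction.

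**Step 4: the case $\rho=1$, an approximate differential equation.** Choose a conformal coordinate $v$ near $0$ such that $\kappa_0=v^n$ and $v(\psi(t))>0$ for large real $t$. The function $D=G-G_1$ is positive on $\mathbb R$. Hence

$$\kappa_0-\kappa_1=c_0v^{n+r}\{1+O(v)\}\tag{A.4}$$

for some integer $r\ge1$ and some $c_0>0$. For small $\delta\in(0,1)$, let $U_\delta=\{|v|<\delta\}$, a relatively compact subset of the coordinate neighbourhood.

We claim that for every $\eta>0$, the following holds for all sufficiently small $\delta$. If $\psi(z+w)\in U_\delta$ for all $w\ge0$, then

$$|E(W)h(z)-D(z)|\le\eta\sup_{w\ge0}|D(z+w)|.\tag{A.5}$$

To prove this, let $f(w)=h(z+w)$, which is bounded, and let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. Let $W^*$ have density $\Pr(W>w)/E(W)$ on $(0,\infty)$. Define the contractions $Pf(w)=Ef(w+W)$ and $Qf(w)=Ef(w+W^*)$. Then $D(z+w)=E(W)Qf(w)$.

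On $U_\delta$ we have $|\kappa_0'-\kappa_1'|\le C\delta|\kappa_0'|$, with $C$ independent of $\delta$. Differentiating the two factorizations therefore gives $\|f-Pf\|\le C\delta\|f\|$. Hence $\|f-P^Nf\|\le CN\delta\|f\|$ for every $N$, and

$$\|f-Qf\|\le2\|f-P^Nf\|+\|P^Nf-QP^Nf\|\le(2CN\delta+\varepsilon_N)\|f\|.$$

Here $\varepsilon_N$ is the $L^1$ distance between the densities of $W_1+\dots+W_N$ and $W_1+\dots+W_N+W^*$, where the $W_l$ are copies of $W$ and all terms are independent.

We have $\varepsilon_N\to0$, by a standard argument. The density of $W_1+W_2$ is lower semicontinuous, so it dominates a positive multiple of a uniform density. The sum thus contains a binomial number of independent uniform terms, and this number tends to infinity in probability. A sum of many such terms has a unimodal density with small maximum, so a fixed translation changes it little in $L^1$. Dominated convergence over $W^*$ finishes the argument.

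Choose $N$ and then $\delta$ so that $2CN\delta+\varepsilon_N\le\frac12\min(\eta,1)$. Then $\|f\|\le2\|Qf\|$, and so $\|f-Qf\|\le\eta\|Qf\|$. This proves (A.5).

On the open set $\Omega=\psi^{-1}(U_\delta\setminus\{0\})$, define

$$u(z)=B\,v(\psi(z))^{-r},\qquad B=\frac{nE(W)}{rc_0}.$$

Then

$$|u|=B|G|^{-r/n},\qquad u'(z)=\frac{E(W)h(z)}{c_0\,v(\psi(z))^{n+r}}.$$

Call $z$ *regular* if $z+w\in\Omega$ and $|u(z+w)|\ge|u(z)|/2$ for all $w\ge0$. At such a point, $|v(\psi(z+w))|\le2^{1/r}|v(\psi(z))|$ for all $w\ge0$. By (A.4) and (A.5), we can fix $\eta$ and then $\delta$ so small that

$$|u'(z)-1|\le1/8\quad\text{at every regular point.}\tag{A.6}$$

**Step 5: the case $\rho=1$, boundedness on a half-plane.** For large real $t$, the function $u=BG^{-r/n}$ increases to infinity, so these points are regular. By (A.6), $u(t+w)/u(t)\to1$ for every real $w$, and hence $G(t+w)/G(t)\to1$. By (A.1) and Vitali's theorem, $G(t+\zeta)/G(t)\to1$ locally uniformly in $\zeta\in\mathbb C$. Together with Step 2, this shows that

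$$\text{in every strip, all points with sufficiently large real part are regular.}\tag{A.7}$$

Fix $t_0$ such that all real $t\ge t_0$ are regular and $u_0=u(t_0)\ge2B\delta^{-r}$. Let $\Pi_Y=\{t\ge t_0,\ |y|\le Y\}$. Call $Y\ge0$ *admissible* if $\Pi_Y\subset\Omega$ and $|u'-1|\le1/4$ on $\Pi_Y$. The admissible values form an interval containing $0$.

Let $Y$ be admissible, and put $\ell(z)=u_0+z-t_0$. Integrating $u'$ along the segment from $t_0$ to $z\in\Pi_Y$ gives $|u(z)-\ell(z)|\le|z-t_0|/4\le|\ell(z)|/4$. Thus

$$\tfrac34|\ell|\le|u|\le\tfrac54|\ell|\quad\text{on }\Pi_Y.\tag{A.8}$$

Since $|\ell(z+w)|\ge|\ell(z)|$ for $w\ge0$, every point of $\Pi_Y$ is regular. So the stronger bound (A.6) holds on $\Pi_Y$. Using (A.7) for large $t$, and continuity on the remaining compact set, some larger value of $Y$ is also admissible.

A finite limit of admissible values is admissible too. Indeed, the lower bound in (A.8) gives $|v(\psi)|\le(2/3)^{1/r}\delta$, and the upper bound keeps $\psi$ away from $0$ on bounded sets. So the limiting half-strip lies in $\Omega$, and the bound on $u'$ holds there by continuity.

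Every $Y$ is therefore admissible. In particular, $|G|\le\delta^n\le1$ on the half-plane $t\ge t_0$.

**Step 6: the case $\rho=1$, conclusion.** For $\varepsilon>0$, consider $G(t_0+z)e^{-i\varepsilon z^2}$ on the quadrant $t\le0$, $y\ge0$. By (A.1), its modulus is at most

$$\exp\{y^2/2\sigma^2-2\varepsilon|t|y\}.$$

This is at most $1$ on the sector $0\le y\le4\sigma^2\varepsilon|t|$. By Step 5, the modulus is also at most $1$ on the imaginary axis. The rest of the quadrant is a sector of angle less than $\pi/2$, so (F3) gives the bound $1$ throughout the quadrant.

Let $\varepsilon\to0$ and use $G(\bar z)=\overline{G(z)}$. Then $|G|\le1$ on $\mathbb C$, so $G$ is constant. This last contradiction proves the lemma. ∎

### A.4 Proof of Proposition 1

Both $H$ and $\tilde H$ are real-analytic with positive derivatives. Hence $\varphi$ is a real-analytic increasing bijection of $\mathbb R$, and the assumed identities extend from $\mathcal Z$ to $\mathbb R$.

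(i) Apply Lemma A.1 to $A=(G,G_1)$ and $\tilde A=(\tilde G,\tilde G_1)$. By Lemma A.2, $\psi$ and $\tilde\psi$ are non-constant affine maps. So $\varphi=\tilde\psi^{-1}\circ\psi$ is affine.

(ii) Rescaling both variables, assume $\Delta=1$. For real $\xi$, form the Zak transforms

$$A_\pm(z)=\sum_{l\in\mathbb Z}\{G(z+l)-G(z+l+1)\}e^{\pm il\xi}.$$

The $l$th term has modulus at most $e^{y^2/2\sigma^2}\int_{t+l}^{t+l+1}h$. Thus $A_\pm$ are entire, and

$$|A_\pm(z)|\le e^{y^2/2\sigma^2},\qquad A_\pm(z+1)=e^{\mp i\xi}A_\pm(z).$$

As $\xi\to0$, $A_\pm(0)\to1$. Fix $\xi$ with $\xi/2\pi$ irrational and $A_\pm(0)\ne0$. Both functions are then non-constant. Define $\tilde A_\pm$ from $\tilde G$ in the same way. Since $\varphi$ commutes with integer translations, $A_\pm=\tilde A_\pm\circ\varphi$. Lemma A.1 gives $A_\pm=\kappa_\pm\circ\psi$, $\tilde A_\pm=\kappa_\pm\circ\tilde\psi$ and $\psi=\tilde\psi\circ\varphi$.

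Suppose $\psi$ is not a polynomial. By (F1), $\kappa_+$ has order zero, and by (F2), $\psi(\mathbb R)$ is bounded. The points $\psi(l)$, $l\in\mathbb Z$, are distinct because the values $A_+(l)=e^{-il\xi}A_+(0)$ are distinct. At all these points, $\kappa_+\kappa_-$ equals $A_+(0)A_-(0)\neq0$. By the identity theorem, $\kappa_+\kappa_-$ is a non-zero constant. So $\kappa_+$ has order zero and no zeros, and it is constant by Hadamard's factorization theorem. This is a contradiction.

Thus $\psi$ is a polynomial. The same argument at the points $\varphi(0)+l$ shows that $\tilde\psi$ is a polynomial. For each real $t$, we have $\psi(t+l)=\tilde\psi(\varphi(t)+l)$ for all integers $l$. Hence $\psi(z)=\tilde\psi(z+\varphi(t)-t)$ for all $z$. A non-constant polynomial has no non-zero period, so $\varphi(t)-t$ is constant. ∎

## B Identifiability of parameters

### B.1 Proof of Theorem 1

**Step 1: an affine change of scale.** Write $X_j=b_j+\epsilon_j$, $\sigma_j^2=\operatorname{Var}(b_j)$ and $\varphi_j=\tilde H_{jK}^{-1}\circ H_{jK}$. Note that $\varphi_j=\varphi_{j'}$. The probabilities (2.2) are continuous in $(x,c)$, so under equivalence they agree everywhere on $\mathcal D_j$. Taking $k=K$ gives

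$$\log c-\tilde\mu(x)=\varphi_j\{\log c-\mu(x)\},\qquad(x,c)\in\mathcal D_j.\tag{B.1}$$

For every $k$ we then have

$$H_{jk}=\tilde H_{jk}\circ\varphi_j\quad\text{on }\mathcal Z_j.\tag{B.2}$$

In each pair, take the tooth provided by (A1) or (A2). For this tooth, (B.2) extends to $\mathbb R$ by analyticity.

In cases 1 and 2, Proposition 1(i) with $W=W_{j1}$ gives $\varphi_j(t)=s_jt+\nu_j$ with $s_j>0$.

In case 3, consider the first alternative of (A2) and put $\Delta=\log(c_2/c_1)$. By (B.1), $\varphi_j(t+\Delta)=\varphi_j(t)+\Delta$ on a bounded infinite set, so Proposition 1(ii) applies. Under the second alternative, (B.1) makes $\varphi_j(t)-t$ constant on a set with an accumulation point, and hence everywhere. In both situations $\varphi_j(t)=t+\nu_j$, so $s_j=1$.

**Step 2: the slope and the Dirichlet parameters.** Let $K\ge2$ and $k<K$. By (B.2),

$$\tilde X_j\overset d=s_jX_j+\nu_j,\qquad\tilde X_j-\tilde W_{jk}\overset d=s_jX_j+\nu_j-s_jW_{jk}.$$

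So the characteristic functions of $\tilde W_{jk}$ and $s_jW_{jk}$ agree near zero. Both variables have exponential moments, and hence they have the same law.

Put $a_k=\sum_{l\le k}\alpha_l$ and $d_k=\sum_{l>k}\alpha_l$, so that $V_{jk}\sim\operatorname{Beta}(a_k,d_k)$. Equality of the densities gives, for some $C>0$,

$$e^{-\tilde a_kw}(1-e^{-w})^{\tilde d_k-1}=Ce^{-a_kw/s_j}(1-e^{-w/s_j})^{d_k-1},\qquad w>0.$$

Letting $w\to\infty$ identifies the exponential rates and shows that $C=1$. Letting $w\to0$ then identifies the powers and their coefficients. We obtain

$$\tilde a_k=a_k/s_j,\qquad\tilde d_k=d_k,\qquad s_j^{\,d_k-1}=1.\tag{B.3}$$

In case 1, $d_1>d_2$, so one of them differs from $1$. In case 2, $d_1=\alpha_2\ne1$. Thus $s_j=1$ in all three cases, and (B.3) gives $\tilde\alpha=\alpha$.

**Step 3: the variances and the error distribution.** For every $K\geq1$ we now have $\tilde X_j\overset d=X_j+\nu_j$. By (B.1) and continuity, $\tilde\mu=\mu-\nu_j$ on the supports of both $x_j$ and $x_{j'}$.

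We use the following consequence of Plackett's (1954) identity. Let $(U_1,U_2)$ be centred bivariate normal with fixed positive variances, independent of two independent errors $\epsilon_1,\epsilon_2\sim F$. Then

$$\Pr(U_1+\epsilon_1\le t_1,\ U_2+\epsilon_2\le t_2)\ \text{ is strictly increasing in }\operatorname{Cov}(U_1,U_2).\tag{B.4}$$

Indeed, given the errors, the derivative in the covariance is a bivariate normal density, which is positive. Correlations $\pm1$ are included by continuity.

Let $\delta=\sigma_j^2-\tilde\sigma_j^2$. The relations just obtained are symmetric in $\theta$ and $\tilde\theta$, so we may assume $\delta\ge0$. Cancelling Gaussian characteristic functions gives $\tilde\epsilon_j\overset d=\epsilon_j+\nu_j+\sqrt\delta Z$, with $Z$ an independent standard normal.

Consider $\Pr(S_j=S_{j'}=K\mid\text{design})$. Under both parameters it has the form (B.4), with the same $F$, the same thresholds and both variances equal to $\sigma_j^2$. The covariance is $\sigma_j^2$ under $\theta$ and $\sigma_j^2-\delta$ under $\tilde\theta$. Hence $\delta=0$ and $\tilde F=F(\cdot-\nu_j)$. No probability distribution is invariant under a non-zero translation, so all the $\nu_j$ equal one constant $\nu$.

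**Step 4: the spatial covariances.** For distinct $j,l\le m/2$, apply (B.4) to $\Pr(S_j=S_l=K\mid\text{design})$. After cancelling $\nu$, the thresholds, variances and error law agree under the two parameters. So the covariances agree, and (2.3) follows.

**Step 5: the index and link.** If $x,x'\in\mathcal X$ and $\mu(x)>\mu(x')$, then $\tilde\mu(x)>\tilde\mu(x')$. Since $\tilde g$ is non-decreasing, $(x-x')^\top\tilde\beta>0$. Under (A3), it follows that $\{v:v^\top\beta\ge0\}\subset\{v:v^\top\tilde\beta\ge0\}$. Both vectors have unit norm, so $\tilde\beta=\beta$. The statement about $g$ now follows from (2.3). ∎

### B.2 Proof of Proposition 2

(i) Under $\theta_s$, the absorption times can be realized as $\tilde T_j$ with $\tilde T_j/c=(T_j/c)^s$. When $K=2$ and $\alpha_2=1$, we have $V_{j1}^s\sim\operatorname{Beta}(\alpha_1/s,1)$, so we may take $\tilde V_{j1}=V_{j1}^s$. Then $\tilde T_j\tilde V_{jk}/c=(T_jV_{jk}/c)^s$ for all $j$ and $k$, and the observed states coincide.

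Conversely, let $K=2$, assume (A1), and let $\tilde\theta$ be equivalent to $\theta$. The derivation of (B.3) did not use $\alpha_2\neq1$, so $\tilde\alpha=(\alpha_1/s,1)$ for some $s>0$. The parameter $\theta_s$ satisfies (A1), is equivalent to $\tilde\theta$, and has the same Dirichlet parameters. For this pair, the first equation in (B.3) forces every slope to equal $1$. Steps 3 and 4 then apply.

(ii) Given the design, the law of the states depends on it only through the vector $(\log C_j-\mu(x_j))_{j\le m}$, which takes finitely many values. The observed distribution is therefore determined by a finite number $N$ of probabilities.

Let $F$ range over mixtures of $N+2$ fixed, distinct normal laws. Different weights give different $F$, and the $N$ probabilities are continuous in the weights. By invariance of domain, no continuous map from an $(N+1)$-dimensional simplex into $\mathbb R^N$ is injective.

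(iii) If $\mu$ is constant on $\mathcal X$, any index vector with a constant link reproduces it. Otherwise, the cone in (A3) is a proper closed convex subcone of the half-space, and it contains a vector $v$ with $v^\top\beta>0$. By the bipolar theorem, there is a vector $\gamma$, not a multiple of $\beta$, whose inner product with every element of the cone is non-negative.

Put $\tilde\beta=(\beta+\gamma)/\|\beta+\gamma\|\ne\beta$. For $x,x'\in\mathcal X$, the inequality $\mu(x)>\mu(x')$ implies $(x-x')^\top\tilde\beta>0$. So on $\mathcal X$, $\mu(x)$ is a well-defined non-decreasing function $\tilde g$ of $x^\top\tilde\beta$. This function is continuous because $\mathcal X$ is compact. Extend it to $[-1,1]$ linearly across gaps and by constants at the ends. Replacing $(g,\beta)$ by $(\tilde g,\tilde\beta)$ leaves the observed distribution unchanged. ∎

### B.3 Proof of Corollary 1

By independence, $\mathcal D_j$ is the product of the supports of $x_j$ and $C$. On the given ball, $\mu$ takes a non-degenerate interval of values. So (A1) holds, and (A2) holds whenever $C$ is not constant.

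Choose $x_0$ in one of the balls such that $g$ is not constant on any neighbourhood of $x_0^\top\beta$. If $v^\top\beta>0$, then $\mu(x_0+\eta v)>\mu(x_0-\eta v)$ for all small $\eta>0$. This proves (A3), and sufficiency follows from Theorem 1.

In each remaining case, Proposition 2(i) with $s\ne1$ gives an equivalent parameter with covariance $s^2\Sigma_b\ne\Sigma_b$. ∎
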